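# Multi-stage DOA Estimation via Adaptive Array Selection: The Exact Snapshot Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many snapshots are saved in direction of arrival (DOA) estimation when earlier data are used to choose the active array elements. We consider $r$ uncorrelated sources with dynamic range $D$, and a receiver that reads $m$ elements per snapshot in $L$ adaptive stages. Up to logarithmic factors, $D^{\alpha}$ snapshots are necessary and sufficient to confine the sources to a small angular set. We give $\alpha$ explicitly for all $r,m\ge2$ and all $L$. It vanishes exactly when $r\le L(m-1)+1$, and equals $2/L$ for large $r$. Thus a second stage can reduce a polynomial number of snapshots to a logarithmic one. For $m\ge3$ and most directions, one extra active element yields unambiguous point estimates at the same cost. The lower bound rests on a sharp estimate for the smallest singular value of a random steering matrix, valid for every array geometry.

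**Index Terms:** Direction of arrival, adaptive sampling, antenna selection, sparse arrays, generalized Vandermonde matrices.

## 1. Introduction

Classical subspace methods for DOA estimation need more sensors than sources. Sparse linear arrays (SLA) remove this restriction for uncorrelated sources [1], but at a price. With more sources than sensors, the Cramér–Rao bound saturates at high SNR [2]. Non-asymptotic guarantees for coarray methods also deteriorate with the dynamic range of the source powers [3].

If the SLA is selected from a large uniform linear array (ULA), its geometry can be adapted to the data. Bokaei, Razavikia, Amini and Rini [4] use leverage scores from one snapshot to choose the elements for the next, and observe a gain numerically. Their theorem assumes the true scores, so it does not quantify what the first snapshot contributes. Data-dependent geometries are also used for fluid antennas [5], [6].

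For sparse recovery of one fixed signal, adaptivity is known to be of limited use. It cannot substantially improve the minimax mean squared error [7], and adaptive Fourier sampling obeys nearly the same lower bound as non-adaptive sampling [8]. On the other hand, Leshem and Erez [9] showed that two suitably spaced antennas can suppress any number of interferers with generic, *known* directions. In DOA estimation, these directions must first be learned, while the strong sources mask the weak ones.

In this paper, we find the exact exponent of the snapshot complexity for every number of stages. Our method follows the estimate-then-select principle of [4], and uses the alignment idea of [9] in place of leverage scores. The matching lower bound covers all selection rules, estimators and apertures. We are not aware of earlier matching bounds for this problem, even for one stage.

**Notations:** We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=\exp(2\pi\sqrt{-1}\,x)$. For a real $x$, $\|x\|$ is its distance to $\mathbb Z$. For a polynomial $P$, $\|P\|$ is the Euclidean norm of its coefficients. The Lebesgue measure of $S\subset\mathbb T$ is $|S|$. Positive constants $c,C$ depend only on $r,m,L$, and $D$ is assumed large in terms of these.

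## 2. System Model

The ULA elements are indexed by the integers. The $r\ge2$ sources have unknown normalized directions $\tau_i\in\mathbb T$ and unknown powers $p_i\in[1,D]$. In one snapshot, the receiver activates a set $\Omega\subset\mathbb Z$ of $m\ge2$ elements and observes

$$y_k=\sum_{i=1}^r b_i\,e(k\tau_i)+v_k,\qquad k\in\Omega .$$

Here $b_i\sim\mathcal{CN}(0,p_i)$ and $v_k\sim\mathcal{CN}(0,1)$ are independent and are redrawn in every snapshot. This is the standard stochastic model [2], [3], whereas the model of [4] is noiseless.

An *$L$-stage scheme* takes at most $T$ snapshots in $L$ consecutive blocks. Every snapshot may use a different set $\Omega$. The sets in a block may depend on earlier blocks and on private randomness. In particular, $L=1$ covers all non-adaptive switching schemes.

We consider two goals. *Region estimation* asks for a set $S$ with $|S|\le1/D$ that contains every $\tau_i$. Such a set may also contain grating-lobe copies of the sources. *Point estimation* asks for $r$ numbers that match the directions to within $1/D$, up to a permutation.

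## 3. Proposed method

We only use the subarrays $\Omega_t=\{0,t,\dots,(m-1)t\}$. On $\Omega_t$, source $i$ appears through the phase $z_i=e(t\tau_i)$. Sources with nearly equal phases can be removed by a single null. We therefore favor spacings that align the directions estimated so far.

**Definition 1.** For $0<\eta\le1/2$, let $\varphi_\eta(x)=(1-\|x\|/\eta)_+$. For a finite list $\Xi$ of real numbers and a positive integer $N$, the *design* $\pi(\Xi,\eta,N)$ is the distribution on $t\in\mathbb Z$ proportional to

$$(1-|t|/N)_+\prod_{\xi\in\Xi}\varphi_\eta(t\xi).$$

Let $K=K(r,m,L)$ be a large integer and $X_i=\lceil D\rceil^{K^i}$. We set

$$\eta_\ell=1/X_{2\ell-1},\qquad M_\ell=X_{2\ell},\qquad N_\ell=X_{3L+1-\ell},\qquad \gamma=((m-1)!)^r .$$

> **Algorithm 1: Array selection by alignment**
>
> **Input:** the number $T_0$ of snapshots per stage. Start with an empty list $\Xi_0$.
>
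> For $\ell=1,\dots,L$:
> 1. Draw $T_0$ independent spacings from $\pi(\Xi_{\ell-1},\eta_\ell,N_\ell)$, and take one snapshot on each $\Omega_t$. Abort if some $t=0$.
> 2. Compute the maximum likelihood estimate $(\hat{\boldsymbol\tau},\hat{\mathbf p})$ from these snapshots, over a grid of mesh $N_1^{-2}$ in $[0,1)^r\times[1,D]^r$.
> 3. Form the list of real numbers $\Xi_\ell=\gamma^{-1}(\Xi_{\ell-1},\hat{\boldsymbol\tau},1)$.
>
> **Output:** the set $S$ of points within $2M_L^{r+1}N_L^{-1/2}$ of some $\mathbf n\cdot\Xi_L$ modulo 1, where $\mathbf n$ is an integer vector with $|\mathbf n|_\infty\le M_L^{r+1}$.

## 4. Guarantee for recovery and its optimality

Below, we state the results. The proofs are in the appendices. For integers $g\ge0$, define

$$\beta_m(g)=\begin{cases}0,&g\le m-2,\\[2pt] \min\Big\{2,\dfrac{g}{2(m-1)}\Big\},&g\ge m-1,\end{cases}
\qquad
\alpha(r,m,L)=\max_{g_1+\dots+g_L=r-2}\Big(\sum_{\ell=1}^L\frac1{\beta_m(g_\ell)}\Big)^{-1},$$

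with $1/0=\infty$ and $1/\infty=0$.

**Theorem 1.** *Let $\alpha=\alpha(r,m,L)$.*

*(a) With a suitable $T_0\le CD^\alpha\log D$, Algorithm 1 solves region estimation with probability at least $1-C/D$, for all directions and all powers in $[1,D]$. Its aperture is at most $D^C$.*

*(b) There are powers in $[1,D]$ for which the following holds when the directions are independent and uniform. If an $L$-stage scheme uses $T\le cD^\alpha/(\log D)^r$ snapshots and outputs a set with $|S|\le1/4$, then $S$ contains all directions with probability at most $1/2$. The scheme may know the powers and use any aperture.*

Part (a) needs no separation or incoherence condition. Since $\alpha=0$ exactly when $r\le L(m-1)+1$, each additional stage allows exactly $m-1$ more sources at logarithmic cost. Above this threshold, if $L$ divides $r-2$, convexity of $1/\beta_m$ gives

$$\alpha=\min\Big\{\frac2L,\ \frac{r-2}{2L^2(m-1)}\Big\}.$$

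Reserving one active element removes the grating-lobe ambiguities.

**Theorem 2.** *Let $m\ge4$. There is an $L$-stage scheme with at most $CD^{\alpha(r,m-1,L)}\log D$ snapshots and aperture at most $D^C$ that solves point estimation with probability at least $1-C/D$. This holds for all powers in $[1,D]$ and all $\boldsymbol\tau$ outside a subset of $\mathbb T^r$ of measure at most $1/D$.*

Theorem 1(b) also applies to point estimation. For $m\ge4$, its exponent therefore lies between $\alpha(r,m,L)$ and $\alpha(r,m-1,L)$. It is exactly $2/L$ when $r\ge4L(m-1)+2$.

For the lower bound, we must rule out geometries that null unknown sources by chance more often than a ULA does.

**Theorem 3.** *Let $s\ge m\ge2$, let $\Omega\subset\mathbb Z$ have $m$ elements, and let $x_1,\dots,x_s$ be independent and uniform on $\mathbb T$. Let $\sigma$ be the $m$-th largest singular value of $[e(kx_i)]_{k\in\Omega,\,i\le s}$. For $0<q<1$,*

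$$\mathbb E\,\sigma^{-q(s-1)/(m-1)}\le C_{m,s}\,(1-q)^{-(s-1)},$$

*where $C_{m,s}$ does not depend on $\Omega$. For $\Omega=\{0,\dots,m-1\}$, the expectation is infinite at $q=1$.*

## 5. Examples

In this section, we evaluate the bounds in two scenarios.

**(i) Effect of the second stage.** Take $m=12$, as in the first experiment of [4]. For $13\le r\le21$, every non-adaptive scheme needs at least $D^{1/2-o(1)}$ snapshots. Two stages give point estimates from $O(\log D)$ snapshots. For region estimation, logarithmic cost extends to $r=23$ and fails at $r=24$.

**(ii) Effect of the number of sources.** For $m=4$, the exponent $\alpha$ takes the following values.

| | $r=4$ | $r=5$ | $r=8$ | $r=14$ | $r=26$ | $r\ge38$ |
|---|---|---|---|---|---|---|
| $L=1$ | 0 | 1/2 | 1 | 2 | 2 | 2 |
| $L=2$ | 0 | 0 | 1/4 | 1/2 | 1 | 1 |
| $L=3$ | 0 | 0 | 0 | 2/9 | 4/9 | 2/3 |

## 6. Conclusion

We determined the snapshot exponent of region estimation under adaptive array selection. A second stage lowers it if and only if the sources outnumber the active elements.

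The results concern fixed $r,m,L$ and large $D$. Algorithm 1 uses exhaustive search and an aperture whose exponent is large and has not been optimized. Some polynomial aperture is unavoidable for any gain (Appendix B). The optimal aperture, and the exact point estimation exponent for intermediate $r$, remain open.

## Appendix A. Proof of Theorem 3

Consider trigonometric polynomials $P=\sum_{k\in\Omega}\hat P(k)e(kx)$. For $a\in\Omega$, let $N$ be the diameter of $\Omega$, and let $b$ be an endpoint of $\Omega$ with $|a-b|\ge N/2$. Define

$$\partial P=\frac1N\sum_{k\in\Omega}(k-b)\hat P(k)e(kx).$$

This operator removes the frequency $b$, and multiplies $\hat P(a)$ by a number of modulus at least $1/2$. Steps 1 and 2 follow Nazarov's proof of Turán's lemma [10]. The new ingredient is identity (3).

**Step 1: logarithmic derivatives.** For $P\ne0$,

$$\int_{\mathbb T}|\partial P/P|^q\le \frac{C}{1-q}.\tag{1}$$

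Indeed, put $z=e(x)$. Up to an additive constant $0$ or $-1$, the ratio is $N^{-1}\sum_\zeta z/(z-\zeta)$, with at most $N$ roots $\zeta$. Write a term as $1-(1-z/\zeta)^{-1}$ if $|\zeta|\ge1$, and as $(1-\zeta\bar z)^{-1}$ otherwise. The ratio becomes a bounded constant plus $\overline{G_2}-G_1$. Each $G_i$ is analytic in the disc, has nonnegative real part, and satisfies $0\le G_i(0)\le1$.

Now $|G_i|^q\cos(q\pi/2)\le\operatorname{Re}G_i^q$. The mean value property and Fatou's lemma give (1).

**Step 2: a fixed polynomial.** If $\|P\|=1$, then

$$\int_{\mathbb T}|P|^{-q/(m-1)}\le \frac{C}{1-q}.\tag{2}$$

Choose $a$ with $|\hat P(a)|\ge m^{-1/2}$. Put $P_0=P$ and $P_{k+1}=\partial P_k$, where $\partial$ is defined each time from the remaining frequency set. Then $P_{m-1}$ is a monomial of modulus at least $c$. Hence $1/|P|\le C\prod_{k=0}^{m-2}|P_{k+1}/P_k|$. Hölder's inequality and (1) give (2).

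**Step 3: the square case.** All square minors of the steering matrix are almost surely nonzero. Let $P$ have spectrum in $\Omega$, with $P(x_1)=1$ and $P(x_2)=\dots=P(x_m)=0$. We show by induction on $m$ that, for every $a\in\Omega$,

$$\mathbb E|\hat P(a)|^q\le C_m(1-q)^{-(m-1)}.$$

For $m=1$, we have $|\hat P(a)|=1$. For $m\ge2$ and $2\le j\le m$, define two polynomials that do not depend on $x_j$:

- $U_j$ has spectrum in $\Omega\setminus\{b\}$, equals 1 at $x_1$, and vanishes at $x_i$ for $i\le m$, $i\ne1,j$.
- $V_j\neq0$ has spectrum in $\Omega$ and vanishes at $x_i$ for $i\le m$, $i\ne j$.

By uniqueness of interpolation, $P=U_j-U_j(x_j)V_j/V_j(x_j)$. The polynomials $U_j/U_j(x_j)$ form the Lagrange basis for the spectrum $\Omega\setminus\{b\}$ at $x_2,\dots,x_m$. Expanding $\partial P$ in this basis gives

$$\partial P=\sum_{j=2}^m\left(\frac{\partial U_j}{U_j}(x_j)-\frac{\partial V_j}{V_j}(x_j)\right)U_j .\tag{3}$$

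Take the coefficient at $a$ and use subadditivity of $|\cdot|^q$. In the $j$-th term, integrate first over $x_j$ by (1). This yields

$$\mathbb E|\hat P(a)|^q\le \frac C{1-q}\sum_{j=2}^m\mathbb E|\hat U_j(a)|^q .$$

Each $U_j$ solves the same interpolation problem with $m-1$ frequencies, which completes the induction.

**Step 4: the rectangular case.** For a set $I$ of $m-1$ columns, let $d_{I,i}$ be the distance from column $i$ to their span. Then $d_{I,i}=|P_I(x_i)|$, where $\|P_I\|=1$ and $P_I$ vanishes at the nodes in $I$.

Let $I$ have maximal volume $v$. By the Cauchy–Binet formula, the product of the $m$ singular values is at least $v\,d_{I,i}$, and the product of the largest $m-1$ is at most $Cv$. Thus $\sigma\ge c\,d_{I,i}$ for every $i\notin I$. Fixing an index $i_I\notin I$ for each $I$, we obtain

$$\sigma^{-q(s-1)/(m-1)}\le C\sum_I d_{I,i_I}^{-q}\prod_{i\notin I\cup\{i_I\}}d_{I,i}^{-q/(m-1)} .$$

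Integrate the $s-m$ factors of the product by (2), and then the first factor by Step 3. This proves the bound.

Finally, let $\Omega=\{0,\dots,m-1\}$. With probability at least $\delta^{s-1}$, all nodes lie within $\delta$ of $x_1$. The polynomial $(e(x)-e(x_1))^{m-1}$ then shows that $\sigma\le C\delta^{m-1}$. Hence the moment diverges at $q=1$. ∎

## Appendix B. Proof of Theorem 1(b)

We use the squared Hellinger distance $H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$. It is subadditive over products and is at most the Kullback–Leibler divergence. Total variation is at most $\sqrt2H$.

The claim is trivial if $\alpha=0$. Otherwise, take maximizers $g_\ell$, which all satisfy $g_\ell\ge m-1$. Put $\rho_1=D$ and $\rho_{\ell+1}=\rho_\ell D^{-\alpha/\beta_m(g_\ell)}$, so that $\rho_{L+1}=1$. The scene consists of:

- one reference source of power $D$;
- for each $\ell$, a group $G_\ell$ of $g_\ell$ sources of power $\rho_\ell$;
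- one weak source of power 1.

We compare the real experiment with an *ideal* one, in which only the reference and $G_1,\dots,G_\ell$ emit during stage $\ell$. In the ideal experiment, $S$ is independent of the weak direction, so it contains that direction with probability at most $1/4$.

Consider a snapshot in stage $\ell$. Let $\sigma$ be the $m$-th singular value of the steering matrix of the reference and $G_\ell$. The ideal covariance is at least $\rho_\ell\sigma^2\mathbf I$. The real one exceeds it by a positive semidefinite matrix of norm at most $rm\rho_{\ell+1}$. The formula for the Gaussian divergence gives, for $0<q<1$,

$$H^2\le C\min\Big\{1,\Big(\frac{\rho_{\ell+1}}{\rho_\ell\sigma^2}\Big)^2\Big\}\le CD^{-q\alpha}\sigma^{-2q\beta_m(g_\ell)} .$$

In the ideal experiment, $G_\ell$ was silent before stage $\ell$. Its directions are therefore uniform and independent, given the active set and the reference direction. A common shift of all directions does not change $\sigma$, so Theorem 3 applies with $s=g_\ell+1$. Since $2\beta_m(g_\ell)\le g_\ell/(m-1)$ and $\sigma\le C$, the choice $q=1-1/\log D$ gives

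$$\mathbb E H^2\le CD^{-\alpha}(\log D)^r .$$

Couple the experiments stage by stage. Their total variation distance is at most the sum of the conditional distances of the stages, averaged over the directions and the ideal past. By subadditivity and Jensen's inequality, this sum is at most $C\,(TD^{-\alpha}(\log D)^r)^{1/2}$. It is at most $1/4$ for small $c$. ∎

**Remark (aperture).** Let $r>m$, and restrict the elements to $[-n,n]$. Take $r-1$ sources of power $D$ and one of power 1. By Theorem 3, the strong sources satisfy $\mathbb E\sigma^{-1/2}\le C$. A union bound shows that, with probability at least $0.9$, all active sets have $\sigma\ge cn^{-2m}$. Silencing the weak source then costs a divergence of at most $Cn^{8m}/D^2$ per snapshot. By the chain rule, $cD^2n^{-8m}$ snapshots are necessary for any number of stages.

## Appendix C. Tools for the upper bounds

In the intermediate estimates below, the exponents denoted by $C$ do not depend on $K$.

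**Averages over the spacing.** Write $\langle G\rangle=N^{-1}\sum_t(1-|t|/N)_+G(t)$. The Fejér kernel formula gives

$$0\le\langle e(tx)\rangle\le(2N\|x\|)^{-2}.\tag{4}$$

The Fourier coefficients of $\varphi_\delta$ are nonnegative and summable, and its mean is $\delta$. Hence, if $W$ is any product of windows $\varphi_\eta(t\xi)$,

$$\Big\langle W\prod_{i=1}^k\varphi_\delta(tx_i)\Big\rangle\ge\delta^k\langle W\rangle .\tag{5}$$

Next, let $G:\mathbb T^k\to\mathbb C$ have supremum and Lipschitz constant at most $\Lambda$. Its Fejér mean of order $M$ approximates it uniformly within $C\Lambda M^{-1/2}$. Suppose that $\|x'+\mathbf n\cdot\mathbf x\|>N^{-1/2}$ for all integer vectors with $|\mathbf n|_\infty\le M$. Applying (4) to each term gives

$$|\langle G(t\mathbf x)e(tx')\rangle|\le C\Lambda\,(M^{-1/2}+M^k/N).\tag{6}$$

**The likelihood fit.** Let $N_{\max}$ be the largest value of $N$ used, so that the grid has mesh $N_{\max}^{-2}$. By (5), a spacing equals 0 with probability at most $\eta^{-|\Xi|}/N$. Since $T\le D^3$, we may treat $t=0$ as an ordinary snapshot with $m$ independent noise terms, at a cost of $1/D$ in probability.

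All covariances are then at least $\mathbf I$. Rounding the true parameters to the grid changes the whole experiment by at most $CTD/N_{\max}\le1/D$ in total variation. We therefore assume that the true parameter $\theta$ lies on the grid, with $p_1\ge\dots\ge p_r$.

Condition on the previous stages, and let $H^2(\theta,\theta')$ refer to one observation $(t,\mathbf y)$. We use the standard Hellinger bound for maximum likelihood. By Markov's inequality for the square root of the likelihood ratio, $\theta'$ is at least as likely as $\theta$ with probability at most $\exp(-T_0H^2(\theta,\theta'))$. The grid has polynomial size. Thus, for any fixed $\varepsilon>0$, taking $T_0=\lceil C_0D^\alpha\log D\rceil$ with $C_0$ large ensures that

$$H^2(\theta,\hat\theta)\le\varepsilon D^{-\alpha}\tag{7}$$

in all stages, with probability at least $1-L/D$. The remaining arguments are deterministic.

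**Comparing filter outputs.** Let $Q_t(z)=\sum_{k<m}Q_{t,k}z^k$. Under $\theta$, the output $\sum_kQ_{t,k}y_{kt}$ is a centered complex Gaussian with variance

$$h(t)=\sum_ip_i|Q_t(z_i)|^2+\|Q_t\|^2 .$$

Let $\hat h(t)$ be its variance under $\hat\theta$. The squared Hellinger distance between the two outputs is

$$\frac{(\sqrt h-\sqrt{\hat h})^2}{h+\hat h}\ge\frac{(h-\hat h)^2}{2(h+\hat h)^2}.$$

Let $\pi$ be the design, let $0\le w(t)\le1$, and let $\nu$ be the distribution proportional to $w\pi$. Suppose $h\le B$ on the support of $\nu$. Treating $\hat h\le2B$ and $\hat h>2B$ separately, data processing gives

$$H^2(\theta,\hat\theta)\ge\frac{\mathbb E_\pi w}{72B^2}\;\mathbb E_\nu\big(h-\min\{\hat h,2B\}\big)^2 .\tag{8}$$

The filter and the weight are only used in the analysis, so they may depend on $\theta$.

**Lemma 1.** *Fix an index $j$, a center $\tau_*$, sets $A,J\subset\{1,\dots,j-1\}$ and $\Delta\in[1,D]$. Suppose that $\|t(\tau_i-\tau_*)\|\le2/D$ on the support of $\pi$ for $i\in A$, and that $p_i\le\Delta p_j$ for $i\in J$. Then there are a monic $Q_t$ of degree $m-1$, a weight $w$ and a number $B\ge p_j$ such that*

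$$\sum_{i\in A\cup J\cup\{j,\dots,r\}}p_i|Q_t(z_i)|^2+\|Q_t\|^2\le B\quad\text{on the support of }\nu,$$

*and $(\mathbb E_\pi w)\,p_j^2/B^2\ge c\,\Delta^{-\beta_m(|J|)}$.*

*Proof.* Put $z_*=e(t\tau_*)$ and $\delta=\frac12\Delta^{-1/(2(m-1))}$. There are three cases.

1. If $|J|\le m-2$, take $Q_t=(z-z_*)^{m-1-|J|}\prod_{i\in J}(z-z_i)$, $w=1$ and $B=Cp_j$.
2. If $m-1\le|J|\le4(m-1)$, take $Q_t=(z-z_*)^{m-1}$, $w=\prod_{i\in J}\varphi_\delta(t(\tau_i-\tau_*))$ and $B=Cp_j$.
3. If $|J|>4(m-1)$, take $Q_t=(z-z_*)^{m-1}$, $w=1$ and $B=C\Delta p_j$.

A source in $A$ contributes at most $C/D$, and a source with $i\ge j$ contributes at most $Cp_j$. A source in $J$ contributes $0$, at most $C\Delta p_j\delta^{2(m-1)}$, or at most $C\Delta p_j$, respectively. In case 2, (5) gives $\mathbb E_\pi w\ge\delta^{|J|}$. ∎

If $A\cup J=\{1,\dots,j-1\}$ and $\Delta^{\beta_m(|J|)}\le D^\alpha$, then (7), (8) and Lemma 1 imply

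$$\mathbb E_\nu\big(h-\min\{\hat h,2B\}\big)^2\le C\varepsilon p_j^2 .\tag{9}$$

## Appendix D. Proof of Theorem 1(a)

**Step 1: captured sources.** After stage $\ell$, build a set $F$ of source indices, starting from the empty set. Add an index $i\notin F$ whenever

$$\|k\tau_i+\mathbf n\cdot(\Xi_{\ell-1},\hat{\boldsymbol\tau},\boldsymbol\tau_F)\|\le N_\ell^{-1/2}$$

for some integer $1\le k\le m-1$ and some integer vector with $|\mathbf n|_\infty\le M_\ell$. Let $F_\ell$ be the final set.

Solve these relations successively for the $\tau_i$, using representatives in $[0,1)$. There are at most $r$ steps. Each divides by some $k\le m-1$ and multiplies coefficients and errors by at most $CM_\ell$. By the choice of $\gamma$, every $i\in F_\ell$ therefore satisfies

$$\|\tau_i-\mathbf n\cdot\Xi_\ell\|\le M_\ell^{r+1}N_\ell^{-1/2}\quad\text{for some integer vector with }|\mathbf n|_\infty\le M_\ell^{r+1}.$$

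For large $K$ and $\ell<L$, this gives $F_\ell\subset F_{\ell+1}$. It also gives, for $i\in F_\ell$ and every spacing of stage $\ell+1$,

$$\|t\tau_i\|\le CM_\ell^{r+1}\big(\eta_{\ell+1}+N_{\ell+1}N_\ell^{-1/2}\big)\le1/D .\tag{10}$$

Finally, $S$ contains the unrounded directions of all sources in $F_L$, and $|S|\le M_L^CN_L^{-1/2}\le1/D$. It remains to show that $F_L$ contains every source.

**Step 2: an uncaptured source causes a misfit.** Let $j$ be the smallest index outside $F=F_\ell$. Take $Q_t,w,B$ from Lemma 1, with center $\tau_1$ if $j>1$ and center $0$ if $j=1$. We claim that

$$\mathbb E_\nu\big(h-\min\{\hat h,2B\}\big)^2\ge cp_j^2 .\tag{11}$$

Write $h-\min\{\hat h,2B\}=R+h_1$, where

$$h_1=\sum_{i\notin F}p_i\big(|Q_t(z_i)|^2-\|Q_t\|^2\big).$$

Put $\mathbf x=(\Xi_{\ell-1},\hat{\boldsymbol\tau},\boldsymbol\tau_F)$. The function $R$, the coefficients of $Q_t$, and the density of $\nu$ relative to $\langle\cdot\rangle$ are all functions of $t\mathbf x$. Their suprema and Lipschitz constants are at most $(D/\eta_\ell)^C$, where (5) controls the normalization of $\nu$.

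The constant term of $|Q_t(z)|^2$ on the unit circle is $\|Q_t\|^2$. Hence $h_1$ is a combination of the powers $z_i^k$ with $i\notin F$ and $1\le|k|\le m-1$. Since no further index can be added to $F$, (6) applies to every term. For large $K$, it gives $|\mathbb E_\nu Rh_1|\le1/D$.

Because $Q_t(z_*)=0$, there is a constant $\delta_0>0$ such that $|Q_t(z_i)|^2\le1/2$ whenever $\|t(\tau_i-\tau_*)\|\le\delta_0$. By (5), this happens for all $i\notin F$ simultaneously with $\nu$-probability at least $\delta_0^r$. On that event $h_1\le-p_j/2$, since $\|Q_t\|\ge1$. Therefore

$$\mathbb E_\nu(R+h_1)^2\ge\delta_0^rp_j^2/4-2/D,$$

which proves (11). We fix $\varepsilon$ so small that (9) and (11) are incompatible.

**Step 3: counting the stages.** If $1\notin F_1$, then (9) holds with $j=1$, $A=J=\emptyset$ and $\Delta=1$. This contradicts (11), so $1\in F_1$.

Suppose that $F_L$ misses a source. Put $u_1=2$, and let $u_{\ell+1}$ be the smallest index outside $F_\ell$. The numbers $g_\ell=u_{\ell+1}-u_\ell$ are nonnegative and sum to at most $r-2$. In stage $\ell$, apply Lemma 1 with

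$$j=u_{\ell+1},\qquad A=\{1,\dots,u_\ell-1\},\qquad J=\{u_\ell,\dots,j-1\},\qquad\Delta=p_{u_\ell}/p_j .$$

The hypothesis on $A$ is trivial for $\ell=1$ and follows from (10) otherwise. Since (9) fails, we must have

$$(p_{u_\ell}/p_{u_{\ell+1}})^{\beta_m(g_\ell)}>D^\alpha,\qquad \ell=1,\dots,L.\tag{12}$$

In particular, all $\beta_m(g_\ell)$ are positive. As $\beta_m$ is nondecreasing, the definition of $\alpha$ gives $\alpha\sum_\ell1/\beta_m(g_\ell)\ge1$. Multiplying the ratios in (12) yields $p_2/p_{u_{L+1}}>D$, a contradiction. ∎

## Appendix E. Proof of Theorem 2

Put $d=m-1\ge3$, $\alpha=\alpha(r,d,L)$ and $M=\lceil D\rceil^K$. Call $\mathbf x\in\mathbb T^r$ *generic* if $\|\mathbf n\cdot\mathbf x\|\ge M^{-3r}$ for all integer vectors with $0<|\mathbf n|_\infty\le M^2$. We exclude the directions that violate this condition with $2M^{-3r}$ in place of $M^{-3r}$. They have measure at most $4M^{-3r}(2M^2+1)^r\le1/D$. The remaining directions are generic after rounding.

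**The scheme.** Order the pairs $(\ell,j)$ with $\ell\le L$ and $j\le r$ lexicographically. Put $N_{L,r}=M^K$, and let every other $N_{\ell,j}$ be the $K$-th power of its successor.

For each snapshot of stage $\ell$, choose uniformly an index $j$ and a sublist $\Xi$ of the previous stage's estimates. In stage 1, $\Xi$ is empty. Draw $t$ from $\pi(\Xi,1/D,N_{\ell,j})$. Maximize the likelihood of the stage over the grid points with generic directions. The output is the last estimate.

We regard $(j,\Xi)$ as part of the observation. Each choice has probability at least $2^{-r}/r$. After enlarging $C_0$, (7) therefore holds for each design separately.

Say that source $j$ is *matched* in stage $\ell$ if some estimate of that stage is within $N_{\ell,j}^{-1/2}$ of $\tau_j$. Put $u_1=2$. Let $u_{\ell+1}$ be the first unmatched index in stage $\ell$, or $r+1$ if there is none.

**Claim.** *Suppose sources $1,\dots,j-1$ are matched in stage $\ell$. If $j\le u_\ell$, or if $j>u_\ell$ and $(p_{u_\ell}/p_j)^{\beta_d(j-u_\ell)}\le D^\alpha$, then $j$ is matched.*

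The claim shows that $u_\ell$ is nondecreasing. If $u_{L+1}\le r$, it also gives (12) with $\beta_d$, and the same contradiction follows. Thus every source is matched in stage $L$. By genericity, the matching estimates are distinct, which proves the theorem.

We first prove the claim for $j\ge2$. Write $N=N_{\ell,j}$.

**Step 1: a separate null.** Fix $a<j$. Let $A_0=\{i<\min(j,u_\ell):i\ne a\}$ if $\ell\ge2$, and $A_0=\emptyset$ if $\ell=1$. Use the design with parameter $N$ whose list consists of the previous estimates matching $A_0$.

These estimates, and the current estimates matching $1,\dots,j-1$, have errors at most $N^{-K/2}$. Since $|t|<N$, replacing them by the true directions changes the left side of (7) by at most $D^{-3}$. After relabeling, we may thus assume that the design aligns $\boldsymbol\tau_{A_0}$ and that $\hat\tau_i=\tau_i$ for $i<j$. The modified $\hat{\boldsymbol\tau}$ does not depend on $a$, and is generic up to a factor of 2.

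Choose as center the first source in $\{1,\dots,j-1\}\setminus\{a\}$, or $\tau_*=0$ if this set is empty. Let $A$ consist of $A_0$ and the center source, if there is one. Let $J$ contain the remaining indices $i<j$ with $i\ne a$. Then $J\subset\{u_\ell,\dots,j-1\}$.

Apply Lemma 1 with $d$ in place of $m$ and $\Delta=\max\{1,p_{u_\ell}/p_j\}$, taking $\Delta=1$ if $u_\ell=r+1$. It gives a filter $Q_t^0$ of degree $d-1$. Set

$$Q_t(z)=(z-z_a)\,Q_t^0(z).$$

After multiplying $B$ by 4, we have $h\le B$ on the support of $\nu$. So (9) holds.

By genericity, (4) and Fejér approximation, averages of $D^C$-bounded, $D^C$-Lipschitz functions of $t\boldsymbol\tau$ equal their integrals over $\mathbb T^r$. The error is smaller than any prescribed power of $1/D$ when $K$ is large. Under $\nu$, we may therefore treat the following coordinates as independent:

- $t\tau_i$ for $i\in A_0$, with triangular densities;
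- $t(\tau_i-\tau_*)$ for $i\in J$ in case 2 of Lemma 1, with triangular densities;
- all other $t\tau_i$, which are uniform.

The same holds for $\hat{\boldsymbol\tau}$.

**Step 2: removing the truncation.** In $\hat h$, the noise term and the terms with $i\in A\cup\{a\}$ are at most $C$. So are those with $i\in J$ in case 1.

For each other term, put $s_i=\hat p_i\delta^{2(d-1)}$ if $i\in J$ in case 2, and $s_i=\hat p_i$ otherwise. The term is at most $Cs_i$ on the support of $\nu$. By the distribution just described, it is at least $cs_i$ with probability at least $c$.

If some $cs_i>2B$, the left side of (9) is at least $cB^2\ge cp_j^2$. This is impossible for small $\varepsilon$. Hence $\hat h\le CB$, and so $|h-\hat h|\le C|h-\min\{\hat h,2B\}|$. For small $\varepsilon$, (9) now gives

$$\mathbb E_\nu|h-\hat h|\le p_j/4 .\tag{13}$$

**Step 3: two correlations.** On the unit circle,

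$$|Q_t(z)|^2=(2-z\bar z_a-\bar zz_a)\,|Q_t^0(z)|^2 .$$

Its coefficients at $z^d$ and $z^{-d}$ are $\overline{Q_t(0)}$ and $Q_t(0)$. Integrating over the uniform phases $z_j$ and $z_a$ gives

$$\mathbb E_\nu[h\,\bar z_jz_a]=-p_j\mathbb E_\nu\|Q_t^0\|^2+o(1),\qquad \mathbb E_\nu[h\,\bar z_j^{\,d}Q_t(0)]=p_j+o(1).$$

By (13), both correlations have modulus at least $1/2$ when $h$ is replaced by $\hat h$.

The density of $\nu$ involves only indices $i<j$ with $i\ne a$. Replace it by its Fejér mean of order $M$, at negligible cost. Its product with $\hat h$ is then a sum of at most $M^C$ characters $e(t\,\mathbf n\cdot\hat{\boldsymbol\tau})$, with coefficients at most $D^C$. Each vector $\mathbf n$ has these properties:

- $|\mathbf n|_\infty\le2M$ and $|n_a|\le1$.
- At most one of $n_j,\dots,n_r$ is nonzero, and it lies in $[-d,d]$.
- If that entry equals $-d$, then $n_a=1$.

By (4), the first correlation forces

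$$\|\tau_j-\mathbf k\cdot\hat{\boldsymbol\tau}\|\le N^{-1/2}$$

for an integer vector with $|\mathbf k|_\infty\le3M$. By genericity, $\mathbf k$ is unique. In particular, it is the same for every $a$.

Write $Q_t(0)=\pm z_a\,e(t\,\mathbf l\cdot\hat{\boldsymbol\tau})$, where $\mathbf l$ is supported on indices $i<j$ with $i\ne a$. Let $\mathbf e_a$ be the $a$-th unit vector. The second correlation forces

$$\|(\mathbf n+\mathbf e_a+\mathbf l)\cdot\hat{\boldsymbol\tau}-d\tau_j\|\le N^{-1/2}$$

for some $\mathbf n$ as above. Genericity gives the exact identity $d\,\mathbf k=\mathbf n+\mathbf e_a+\mathbf l$.

Thus $dk_a=n_a+1\in\{0,1,2\}$. Since $d\ge3$, we get $k_a=0$ and $n_a=-1$. Consequently, at most one of $k_j,\dots,k_r$ is nonzero, and such an entry equals 1. As $a<j$ was arbitrary, $\mathbf k$ is zero or a unit vector $\mathbf e_i$ with $i\ge j$. Zero is excluded because $\boldsymbol\tau$ is generic. Hence $j$ is matched.

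**Step 4: the case $j=1$.** Use the empty list, $w=1$, $B=Cp_1$ and the four filters $z-\omega$ with $\omega^4=1$. Step 2 gives (13) for each of their variances $h_\omega$. Since $\frac14\sum_\omega\omega h_\omega=-\sum_ip_iz_i$, correlating with $\bar z_1$ gives

$$\sum_i\hat p_i\,\langle e(t(\hat\tau_i-\tau_1))\rangle\ge3p_1/4 .$$

By (4), some $\hat\tau_i$ lies within $N_{\ell,1}^{-1/2}$ of $\tau_1$. ∎
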